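# Logit Learning Beyond the Nash Bound: Games with Order $(1+\sqrt2)^n$ Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game with $n$ strategies and linear payoffs, the replicator equation has at most $2^n-1$ isolated rest points, and the game has at most that many isolated Nash equilibria. Gavin, Cao and Paarporn showed that logit learning obeys the same bound when $n=2$. In this paper, we show that it can exceed the bound for every $n\ge4$, by a factor exponential in $n$. We construct coordination games that, at a suitable rationality level, have exactly $\frac12[(1+\sqrt2)^n+(1-\sqrt2)^n]$ logit fixed points. We also construct games with a strictly dominant strategy that have $(1+\sqrt2)^{n-o(n)}$ stable fixed points at an intermediate rationality level. The main tool is a deletion formula, which counts fixed points by their stability when one encounter is penalized heavily enough. For several populations, it gives common-payoff games whose fixed points are counted by Delannoy and ordered Bell numbers. These counts are lower bounds on the maximum, and no matching upper bound is proved.

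## I. Introduction

Evolutionary game theory relates the rules by which individuals revise their strategies to the states at which a population can come to rest [2]. Under imitation with linear payoffs, an isolated rest point is determined by the set of strategies in use. Hence there are at most $2^n-1$ of them. The same limit applies to isolated Nash equilibria, and we call it the *Nash bound*.

Under logit learning, every strategy is always in use, so this argument is unavailable. Its conclusion nevertheless holds for two strategies. Using the $r$-Lambert function, Gavin, Cao and Paarporn [1] proved that there are at most three logit fixed points. They also showed that the number never decreases as the rationality level grows, and that only coordination games have more than one. Bounded rationality thus never produces more outcomes than full rationality in a two-strategy game.

Less is known for larger games. Hommes and Ochea [4] exhibit multiple fixed points and limit cycles with three strategies. Cianfanelli and Como [5] and Wang [6] give conditions for stability and uniqueness. Closely related equations describe the critical points of isotropic Gaussian mixtures, where smoothing can create extra modes [7], [8].

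Khovanskii's theorem [9] bounds the number of nondegenerate logit fixed points by $2^{O(n^2)}$, because they solve $n$ equations that are affine in $y=\log x$ and $e^y$. Polynomial systems with $n$ monomials can be written in the same form. The recent constructions of Bihan [10] and of Wang and Wang [11] give such systems with up to $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ positive solutions, which is below the Nash bound. To our knowledge, the best general lower bound for logit learning has been $2^n-1$, given by the identity payoff matrix at high rationality.

Our main contribution raises the base of this lower bound from $2$ to $1+\sqrt2$. The idea is to place the pitchfork of [1] inside a larger game. When two strategies are heavily penalized for meeting, the first can suppress the second, the second can suppress the first, or both can become rare. In each case the surviving strategies play a smaller game. Repeating the construction gives the recursion $q_n=2q_{n-1}+q_{n-2}$. We then show that the same exponential growth rate is reached by stable fixed points, even in games with a strictly dominant strategy.

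Section II gives background, and Section III defines the problem. Section IV states the results, Section V works through a four-strategy example, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

We consider $n$ strategies, partitioned into $p$ populations of unit mass. A *state* $x$ lists the fraction $x_i$ of its population that uses strategy $i$. The state space $X$ is a product of simplices. A *game* is a polynomial map $\pi:\mathbb R^n\to\mathbb R^n$, where $\pi_i(x)$ is the payoff to strategy $i$. Two classes of games concern us.

- A *matrix game* has one population and payoffs $\pi(x)=Ax$. It is a *coordination game* if every pure strategy is a strict Nash equilibrium.
- A *common-payoff game* assigns a number to each profile of pure strategies, one from each population. If $U$ is the multilinear extension of these numbers, then $\pi_i=\partial U/\partial x_i$.

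A state is a *Nash equilibrium* if every strategy in use has maximal payoff within its population. For a set $T$ of strategies, $\pi\setminus T$ denotes the subgame obtained by setting $x_i=0$ for $i\in T$ and removing these strategies.

### A. The replicator equation

For a matrix game, the replicator equation is $\dot x_i=x_i\big((Ax)_i-x^\top Ax\big)$. Its rest points with a given support form a convex set, and so do the Nash equilibria with that support. Each of the $2^n-1$ supports therefore carries at most one isolated rest point and at most one isolated equilibrium.

## III. Problem Description

Let $\sigma_i(w)=e^{w_i}/\sum_l e^{w_l}$, where $l$ runs over the population containing $i$. The *logit dynamics* at rationality level $\beta\ge0$ are

$$\dot x=\sigma(\beta\pi(x))-x. \tag{1}$$

Their fixed points are the logit equilibria of [3], restricted to symmetric play in the case of a matrix game. Only the product $\beta\pi$ matters, so **we take $\beta=1$ unless stated otherwise.**

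A fixed point is *hyperbolic* if its Jacobian has no eigenvalue on the imaginary axis. Its *index* is the number of eigenvalues with positive real part. We call it *stable* if it is hyperbolic with index zero, which implies asymptotic stability.

We may regard (1) as a system on all of $\mathbb R^n$. The mass $s$ of each population then satisfies $\dot s=1-s$, so this extension changes neither the fixed points nor their indices.

**Definition 1.** A game is *hyperbolic* if all its fixed points are hyperbolic. By compactness they are then finite in number, and we set

$$N_\pi(t)=\sum_{x^*\text{ fixed}}t^{\operatorname{index}(x^*)}.$$

Thus $N_\pi(1)$ counts all fixed points and $N_\pi(0)$ counts the stable ones. Hyperbolicity and $N_\pi$ persist under small changes in the payoffs and in $\beta$. The problem is to make these two counts large.

## IV. Analysis

### A. A Deletion Formula

Let $I$ be a set of at least two strategies. Define $\pi^K$ by charging a penalty $K$ when all members of $I$ meet:

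$$\pi^K_i(x)=\pi_i(x)-K\prod_{l\in I\setminus\{i\}}x_l\quad(i\in I),\qquad \pi_i^K=\pi_i\quad(i\notin I).$$

For a matrix game and $I=\{i,j\}$, this subtracts $K$ from $A_{ij}$ and $A_{ji}$.

**Theorem IV.1 (Deletion Formula).** *Suppose that every population has a strategy outside $I$, and that $\pi\setminus T$ is hyperbolic for every nonempty $T\subseteq I$. Then, for all sufficiently large $K$, the game $\pi^K$ is hyperbolic and*

$$N_{\pi^K}(t)=\sum_{\emptyset\ne T\subseteq I}t^{|T|-1}N_{\pi\setminus T}(t).$$

*Proof.* See Appendix B. ∎

The set $T$ consists of the strategies that become rare. When $I=\{i,j\}$, a single suppressed strategy has exponentially small mass. If both are rare, each has mass about $W(K)/K$, where $W$ is the principal branch of the Lambert function.

### B. Quantity of Fixed Points

Define $c_1(t)=1$, $c_2(t)=2+t$, and $c_n(t)=2c_{n-1}(t)+t\,c_{n-2}(t)$. Up to sign, the coefficients of $c_n$ are the nonzero coefficients of the $n$th Chebyshev polynomial of the first kind. For example, $c_4(t)=8+8t+t^2$.

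**Theorem IV.2 (One Population).** *For every $n\ge2$ there is a hyperbolic coordination game with $n$ strategies and $N_\pi=c_n$. Its matrix is symmetric, with zero diagonal and negative off-diagonal entries. It has exactly*

$$q_n=\frac{(1+\sqrt2)^n+(1-\sqrt2)^n}{2}$$

*fixed points, of which exactly $2^{n-1}$ are stable.*

*Proof.* See Appendix C. ∎

| $n$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Nash bound $2^n-1$ | 3 | 7 | 15 | 31 | 63 | 1023 |
| Logit fixed points $q_n$ | 3 | 7 | 17 | 41 | 99 | 3363 |

The case $n=2$ is the symmetric coordination game of [1]. For $n\ge3$, the stable count also exceeds the upper bound $\binom n{\lfloor n/2\rfloor}$ on the number of evolutionarily stable strategies [15].

For several populations, the count is given by lattice paths. A *descent* from $a=(a_1,\dots,a_p)$ is a path from $a$ to $(1,\dots,1)$ in which each step lowers a nonempty set $T$ of coordinates by one. Its *weight* is the sum of $|T|-1$ over its steps.

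**Theorem IV.3 (Several Populations).** *For all positive integers $a_1,\dots,a_p$, there is a hyperbolic common-payoff game with $a_k$ strategies in population $k$ that has the following property. For every $j$, the number of fixed points of index $j$ equals the number of descents from $a$ of weight $j$.*

*Proof.* See Appendix C. ∎

Two cases can be compared with known Nash bounds.

- **Two populations with $a$ strategies each.** The counts are the central Delannoy numbers $1,3,13,63,321,\dots$, of order $(3+2\sqrt2)^a/\sqrt a$. Of these fixed points, $\binom{2a-2}{a-1}$ are stable. A nondegenerate $a\times a$ game has only $O(2.6^a)$ Nash equilibria [12]. The constant $1+\sqrt2$ also appears in von Stengel's lower bound for that Nash count [13], which comes from a different construction using cyclic polytopes.
- **$p$ populations with two strategies each.** The counts are the ordered Bell numbers $1,3,13,75,541,\dots$, asymptotic to $p!/(2(\log2)^{p+1})$. Of these fixed points, $p!$ are stable. Summing the derangement bound of [14] over supports shows that a generic game of this size has at most $\sum_{l=0}^p p!/l!<e\cdot p!$ Nash equilibria.

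The penalties in these games are chosen successively, each very large compared with the previous ones. For matrix games, a slightly smaller base can be reached at moderate rationality.

**Theorem IV.4 (Moderate Rationality).** *For every $1<c<1+\sqrt2$ there is a constant $C$ such that, for all large $n$, some $n$-strategy matrix game with entries in $[-1,1]$ has at least $c^n$ isolated fixed points at some $\beta\le Cn$.*

*Proof.* See Appendix E. ∎

### C. Stability of Fixed Points

For large $n$, most of the fixed points in Theorem IV.2 are unstable. If the payoff matrix need not be symmetric, stability can be obtained with no loss in the exponential rate.

**Theorem IV.5 (Stable Fixed Points with a Dominant Strategy).** *Suppose that a $k$-strategy matrix game has $N$ hyperbolic fixed points. For all $m\ge1$ and $n\ge k(m+1)+2$, there is an $n$-strategy matrix game with a strictly dominant strategy that has*

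1. *at least $N^m/(2^kk!)$ stable fixed points at $\beta=1$; and*
2. *exactly one fixed point for all sufficiently small and all sufficiently large $\beta$.*

*In particular, as $n\to\infty$, such games can have at least $(1+\sqrt2)^{\,n-O(\sqrt n\log n)}$ stable fixed points.*

*Proof.* See Appendix F. ∎

Hence neither uniqueness under dominance nor monotonicity of the count in $\beta$ extends from [1] to general $n$. The games in Theorem IV.5 have a single Nash equilibrium. Yet their stable logit fixed points can be exponentially more numerous than the isolated replicator rest points of any matrix game of the same size.

## V. A Worked Example

The failure of the Nash bound at $n=4$ can be checked by hand. Consider

$$A=-\begin{bmatrix}0&100&3&3\\100&0&3&3\\3&3&0&100\\3&3&100&0\end{bmatrix}.$$

A positive state is fixed exactly when $\log x_i-(Ax)_i$ does not depend on $i$. Let $s=x_1+x_2$ and $h=\frac12\log(x_1/x_2)$. Equality for $i=1,2$ reads $h=50s\tanh h$. This permits the *even* split $h=0$. When $s>1/50$, it also permits two *uneven* splits $\pm h$, where $h>0$ and $h\coth h=50s$.

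The common value of $\log x_1+100x_2$ and $\log x_2+100x_1$ in these two cases is

$$\psi_0(s)=\log\frac s2+50s,\qquad \psi_1(s)=\log s-\log(1+e^{-2h})+\frac{2h}{e^{2h}-1}.$$

For $s\ge0.05$ we have $h>2$, so $|\psi_1(s)-\log s|<0.08$. The same description applies to strategies 3 and 4, whose total mass is $1-s$. The remaining condition is

$$F_{ab}(s):=\psi_a(s)-\psi_b(1-s)-3(2s-1)=0,\qquad a,b\in\{0,1\}.$$

- **Both splits uneven.** We have $F_{11}(0.75)<\log3-1.5+0.16<0$ and $F_{11}(0.95)>\log19-2.7-0.16>0$. This gives a root in $(0.75,0.95)$. Its reflection about $1/2$ is also a root, as is $1/2$ itself. Each root allows four choices of signs, giving 12 fixed points.
- **One split uneven.** We have $F_{10}(1/2)<0$, and $F_{10}(s)\to\infty$ as $s\to1$. Choosing the uneven pair and its sign gives 4 fixed points.
- **Both splits even.** The uniform state is fixed.

The game therefore has at least $17>2^4-1$ fixed points.

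## VI. Conclusions

The agreement between logit and Nash counts found in [1] does not extend to large games. Nesting the two-strategy pitchfork produces order $(1+\sqrt2)^n$ fixed points, and the same growth rate is attained by stable fixed points in games with a dominant strategy.

Let $L(n)$ be the largest number of hyperbolic fixed points of an $n$-strategy matrix game. Letting $m\to\infty$ in Theorem IV.5 shows that $L(n)^{1/n}$ converges to $\sup_kL(k)^{1/k}$, and that the corresponding limit for stable fixed points is the same. We have proved that this limit is at least $1+\sqrt2$. Its value, including whether it is finite, is left open.

## Appendix

Throughout, convergence of maps means $C^1$ convergence on compact subsets of their domain. The exponential of a vector is taken componentwise, and $\mathbf1$ is the all-ones vector.

### A. Fixed Points with Two Time Scales

The following fact is standard in singular perturbation theory [16]. We include a proof.

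**Lemma A.1.** *Consider $\dot x=f_\varepsilon(x,v)$, $\varepsilon\dot v=g_\varepsilon(x,v)$, where $(f_\varepsilon,g_\varepsilon)\to(f,g)$ as $\varepsilon\downarrow0$. Suppose that, at a zero of $(f,g)$, neither $S=g_v$ nor $J=f_x-f_vS^{-1}g_x$ has an eigenvalue on the imaginary axis. Then a fixed neighborhood of that zero contains exactly one fixed point for all small $\varepsilon$. This point converges to the zero and is hyperbolic. Its index is the total number of eigenvalues of $J$ and $S$ with positive real part.*

Here $J$ is the Jacobian of the *reduced field*, obtained by solving $g=0$ for $v$ and substituting in $f$. The variable $v$ may be absent.

*Proof.* The Jacobian of $(f,g)$ has determinant $\det S\det J\ne0$. This gives existence, local uniqueness and convergence.

Let $M_\varepsilon$ be the linearization at the perturbed fixed point. Its eigenvalues are the roots $\zeta$ of

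$$\det\begin{bmatrix}\partial_xf_\varepsilon-\zeta\,\mathrm{Id}&\partial_vf_\varepsilon\\ \partial_xg_\varepsilon&\partial_vg_\varepsilon-\varepsilon\zeta\,\mathrm{Id}\end{bmatrix}.$$

This polynomial converges locally uniformly to $\det S\det(J-\zeta\,\mathrm{Id})$. Hence $\dim x$ of the eigenvalues converge to those of $J$. Moreover,

$$\varepsilon M_\varepsilon\to\begin{bmatrix}0&0\\g_x&S\end{bmatrix},$$

so the other $\dim v$ eigenvalues, multiplied by $\varepsilon$, converge to those of $S$. ∎

### B. Proof of Theorem IV.1

For $i\in I$, let $P_i=K\prod_{l\in I\setminus\{i\}}x_l$ be the penalty paid by $i$. Write

$$\sigma_i(\pi^K(x))=\rho_ie^{-P_i},$$

where $\rho_i$ is $e^{\pi_i(x)}$ divided by the logit denominator of the population containing $i$. Note that $x_iP_i$ is the same for all $i\in I$.

Fix a nonempty $T\subseteq I$. Let $x'$ collect the coordinates outside $T$, and let $f(x')$ be the logit field of $\pi\setminus T$. We work in the region where $x_l>0$ for all $l\in I\setminus T$, which contains every zero of $f$. Put $\mu=\prod_{l\in I\setminus T}x_l$.

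*Step 1: one rare strategy.* Let $T=\{j\}$, and use the coordinates $x'$ and $v=Kx_j$. Then

$$\dot v=K\rho_je^{-K\mu}-v.$$

Both $e^{-K\mu}$ and $Ke^{-K\mu}$ converge to zero, as does $x_j=v/K$. The penalty on each $i\in I\setminus\{j\}$ is $v\prod_{l\in I\setminus\{i,j\}}x_l$, which does not depend on $K$ and vanishes at $v=0$.

The system therefore converges to one of the form

$$\dot x'=\tilde f(x',v),\qquad \dot v=-v,\qquad\text{with }\tilde f(x',0)=f(x').$$

Its zeros correspond bijectively to those of $f$. Its Jacobian is block triangular, with one additional eigenvalue $-1$. By Lemma A.1, each fixed point of $\pi\setminus T$ gives a locally unique hyperbolic fixed point of $\pi^K$ with the same index.

*Step 2: several rare strategies.* Let $|T|=h+1$ with $h\ge1$. Set $\omega=W(hK)/h$, so that $\omega=Ke^{-h\omega}$ and $\omega\to\infty$. Use the coordinates $x'$ and $u_i=P_i-\omega$ for $i\in T$. Where $x_i>0$ for all $i\in T$, this is a smooth change of variables, with inverse

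$$x_i=e^{-\omega}\mu^{-1/h}\,\frac{\prod_{l\in T}(1+u_l/\omega)^{1/h}}{1+u_i/\omega},\qquad i\in T. \tag{2}$$

For $i\in T$, both $x_i$ and $e^{-P_i}$ converge to zero as functions of $(x',u)$. For $l\in I\setminus T$, so does $P_l=x_iP_i/x_l$, because $\omega e^{-\omega}\to0$.

It follows that the equation for $x'$ converges to $\dot x'=f(x')$. Since each population retains a strategy, each $\rho_i$ converges to a positive function $\bar\rho_i(x')$. By (2), for $i\in T$,

$$\frac{\dot x_i}{x_i}=\frac{\rho_ie^{-\omega-u_i}}{x_i}-1\ \longrightarrow\ \gamma_i:=\bar\rho_i\,\mu^{1/h}e^{-u_i}-1.$$

Logarithmic differentiation of $P_i$ now gives

$$\frac{\dot u_i}{\omega}=\Big(1+\frac{u_i}\omega\Big)\sum_{l\in I\setminus\{i\}}\frac{\dot x_l}{x_l}\ \longrightarrow\ g_i:=\sum_{l\in T\setminus\{i\}}\gamma_l+\sum_{l\in I\setminus T}\frac{f_l(x')}{x_l}.$$

The matrix $\mathbf1\mathbf1^\top-\mathrm{Id}$ of size $h+1$ is invertible. Thus $f=g=0$ holds exactly when $f=0$ and $\gamma=0$, and each zero of $f$ determines exactly one $u$. At such a point,

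$$g_u=\mathrm{Id}-\mathbf1\mathbf1^\top.$$

This matrix has eigenvalue $1$ with multiplicity $h$ and the simple eigenvalue $-h$. Apply Lemma A.1 with $\varepsilon=1/\omega$. Each fixed point of $\pi\setminus T$ gives a locally unique hyperbolic fixed point of $\pi^K$, whose index is larger by $h=|T|-1$.

The points found in Steps 1 and 2 are distinct for large $K$. Indeed, each converges to its subgame fixed point, extended by zeros exactly on $T$.

*Step 3: there are no other fixed points.* Suppose that there is an additional fixed point along a sequence $K\to\infty$. On $X$, the penalties are nonnegative and each population has an unpenalized strategy. Hence the $\rho_i$ lie between positive constants independent of $K$, and

$$\log x_i=-P_i+O(1),\qquad i\in I. \tag{3}$$

Pass to a subsequence on which each $P_i$ is bounded or tends to infinity. Let $T$ be the set of $i\in I$ with $P_i\to\infty$. By (3), $x_l$ is bounded away from zero for $l\in I\setminus T$. The set $T$ is nonempty, since otherwise every $P_i$ would be at least a positive constant times $K$.

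If $T=\{j\}$, then $Kx_j=K\rho_je^{-K\mu}\to0$. The coordinates of Step 1 therefore remain in a compact subset of their domain.

Suppose instead that $|T|=h+1\ge2$. Since $x_iP_i$ does not depend on $i$, (3) shows that the numbers $P_i-\log P_i$ for $i\in T$ differ by $O(1)$. The function $s-\log s$ has slope at least $1/2$ for $s\ge2$, so these $P_i$ also differ by $O(1)$. The definition of $P_i$ and (3) then give

$$\log P_i+hP_i=\log K+O(1)=\log\omega+h\omega+O(1).$$

Thus $P_i-\omega=O(1)$, and the coordinates of Step 2 remain in a compact subset of their domain.

In both cases a further subsequence converges to a zero of the limiting system. By local uniqueness, the fixed point is eventually one of those already found, which is a contradiction. Summing over $T$ proves the formula. ∎

### C. Proofs of Theorems IV.2 and IV.3

*Proof of Theorem IV.2.* Set $A_{ii}=0$ and $A_{ij}=A_{ji}=-K_{ij}$. List the unordered pairs in any order. We choose the numbers $K_{ij}>2$ in that order, maintaining the following property: whenever all pairs within a nonempty set $S$ have been assigned, the subgame on $S$ is hyperbolic with polynomial $c_{|S|}$.

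This is immediate for $|S|=1$. For $S=\{i,j\}$, the difference $d=x_i-x_j$ satisfies

$$\dot d=\tanh(K_{ij}d/2)-d.$$

Since $K_{ij}>2$, the origin has positive derivative. Strict concavity on $d>0$ and oddness give exactly two other zeros, both with negative derivative. The polynomial is therefore $2+t$.

When the turn of $\{i,j\}$ comes, consider any $S\supseteq\{i,j\}$ with $|S|\ge3$ whose other pairs have all been assigned. The subgames on $S\setminus\{i\}$, $S\setminus\{j\}$ and $S\setminus\{i,j\}$ already have the property. By Theorem IV.1, for large $K_{ij}$ the subgame on $S$ is hyperbolic with polynomial

$$2c_{|S|-1}+t\,c_{|S|-2}=c_{|S|}.$$

There are finitely many such $S$, so one choice of $K_{ij}$ serves for all of them. Later choices do not change these subgames.

At the end, the full game has polynomial $c_n$. Solving the recursion at $t=1$ and $t=0$ gives $q_n$ and $2^{n-1}$. ∎

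*Proof of Theorem IV.3.* Let $d_a(t)$ be the sum of $t^{\text{weight}}$ over all descents from $a$. Splitting by the first step gives, for $a\ne(1,\dots,1)$,

$$d_a(t)=\sum_{\emptyset\ne T\subseteq\{k\,:\,a_k\ge2\}}t^{|T|-1}d_{a-\mathbf1_T}(t), \tag{4}$$

where $\mathbf1_T$ is the indicator vector of $T$.

List the pure profiles in any order, and assign their payoffs successively. We maintain the property that every fully assigned subgame, of sizes $b=(b_1,\dots,b_p)$, is hyperbolic with polynomial $d_b$. Populations with one strategy are constant and may be dropped.

If at most one population has a choice, its payoffs are constant. There is then one fixed point, which is stable, and $d_b=1$.

Now consider any other subgame whose only unassigned profile is the current one. Let $I$ consist of the strategies of that profile in the populations with $b_k\ge2$. Giving the profile payoff $-K$ is exactly the penalty in Theorem IV.1. Deleting any nonempty $T\subseteq I$ removes the profile and leaves a fully assigned subgame. Theorem IV.1 and (4) give the property for large $K$. One choice of $K$ again serves for all the finitely many subgames concerned. ∎

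### D. Games and Exponential Networks

A *network* with $d$ units is a system

$$\dot z=\exp(Bz+b)-z,\qquad z\in\mathbb R^d.$$

We say that one system *inherits* a finite set of hyperbolic fixed points of another if it has equally many distinct hyperbolic fixed points with the same indices, and possibly others.

**Lemma A.2.** *Any finite set of hyperbolic fixed points*

1. *of a network with $d$ units is inherited by a matrix game with $d+1$ strategies;*
2. *of a matrix game with $k$ strategies is inherited by a network with $k$ units;*
3. *of a matrix game with $k$ strategies is inherited by a matrix game with $k+1$ strategies, one of which is strictly dominant.*

*Proof.* (1) Use strategies $0,\dots,d$, and give strategy $0$ a zero row. For $i,j\ge1$, set

$$A_{i0}=b_i+\log\varepsilon,\qquad A_{ij}=B_{ij}/\varepsilon+b_i+\log\varepsilon. \tag{5}$$

In the coordinates $z_i=x_i/\varepsilon$ for $i\ge1$, the logit dynamics become

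$$\dot z=\frac{\exp(Bz+b)}{1+\varepsilon\mathbf1^\top\exp(Bz+b)}-z.$$

This converges to the network as $\varepsilon\downarrow0$, so Lemma A.1 applies.

(2) Let $A$ be the payoff matrix. Put $s=\mathbf1^\top z$, and consider the network

$$\dot z=E-z,\qquad E=\exp\big(Az-\Lambda(s-1)\mathbf1\big).$$

Use the coordinates $v=\Lambda(s-1)$ and $x=z-(s-1)e_1$, where $e_1$ is the first unit vector. Then $\mathbf1^\top x=1$. As $\Lambda\to\infty$,

$$\Lambda^{-1}\dot v\to g:=e^{-v}\mathbf1^\top\exp(Ax)-1,\qquad \dot x\to e^{-v}\exp(Ax)-x-g\,e_1.$$

On $g=0$ we have $g_v=-1$, and the reduced field is $\sigma(Ax)-x$. Lemma A.1 applies with small parameter $1/\Lambda$.

(3) Let $\varepsilon=e^{-\Lambda-1}$, and add a strategy $0$ with a zero row. Give each $i\ge1$ payoff $-1$ against strategy $0$, and payoff $(A_{ij}-\Lambda)/\varepsilon-1$ against $j\ge1$. Strategy $0$ is strictly dominant once $\Lambda\ge\max A_{ij}$.

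Let $z_i$ be the mass of strategy $i\ge1$ divided by $\varepsilon$. With $E$ as in part (2), the logit dynamics become

$$\dot z=\frac{E}{1+\varepsilon\mathbf1^\top E}-z.$$

In the coordinates of part (2), this system has the same limit, so the same argument applies. ∎

### E. Proof of Theorem IV.4

Choose $k$ with $q_k^{1/k}>c$. Theorem IV.2 and Lemma A.2(2) give a network $(B,b)$ with $k$ units and at least $q_k$ hyperbolic fixed points. By the implicit function theorem, there is $\eta\in(0,1)$ such that

$$z=\tau\exp(Bz+b) \tag{6}$$

has $q_k$ disjoint $C^1$ branches of nondegenerate solutions over $\tau\in[1-\eta,1]$.

Write $n-1=mk+r$ with $0\le r<k$. Take $m$ independent copies of this network and $r$ idle units $\dot z=1-z$, and form the game (5). A state is fixed exactly when each copy satisfies (6), each idle unit equals $\tau$, and

$$\tau=x_0=1-\varepsilon\sum_{i\ge1}z_i.$$

Choose one branch for each copy. The sum $\sum_i z_i$ becomes a positive function $M(\tau)$ with $M,|M'|\le C_0n$, where $C_0$ depends neither on $n$ nor on the choice.

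Set $\varepsilon=\eta/(2C_0n)$. Then $\tau-1+\varepsilon M(\tau)$ is strictly increasing, negative at $1-\eta$, and positive at $1$. Each choice of branches therefore yields a distinct isolated fixed point. There are $q_k^m$ choices, which is at least $c^n$ for large $n$.

The entries of (5) are $O(n)$. Divide them by their largest absolute value, and take that value as $\beta$. ∎

### F. Proof of Theorem IV.5

We multiply solutions by composing a many-to-one map with itself, a familiar device in dynamical systems and neural networks [17]. We then stabilize a fraction of the solutions by the diagonal scaling of Fisher and Fuller [18].

*Step 1: multiplying zeros.* Lemma A.2(2) gives a network $(B,b)$ with $k$ units and at least $N$ hyperbolic fixed points. Their logarithms are zeros of

$$F(y)=Be^y+b-y.$$

These zeros are nondegenerate, because $B\operatorname{diag}(z)-\mathrm{Id}$ is similar to the network Jacobian $\operatorname{diag}(z)B-\mathrm{Id}$.

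Take an open ball about the origin containing $N$ of these zeros, and put $G=RF$ with $R>0$ large. By the inverse function theorem, every point of the ball has $N$ distinct preimages in the ball at which the Jacobian of $G$ is invertible. Hence the iterate $G^m$ has at least $N^m$ nondegenerate zeros.

*Step 2: stabilizing them.* The rows of an invertible matrix can be permuted so that all leading principal minors are nonzero, by Gaussian elimination with pivoting. Changing signs of rows then makes these minors positive. There are $2^kk!$ signed permutation matrices. One of them, $\Pi$, therefore works for the Jacobian $J$ of $G^m$ at no fewer than $N^m/(2^kk!)$ of the zeros from Step 1. Keep only these zeros.

At one of them, let $\Delta_1,\dots,\Delta_k>0$ be the leading principal minors of $\Pi J$, and let $\Delta_0=1$. Put

$$D=\operatorname{diag}(1,\alpha,\dots,\alpha^{k-1})\,\Pi.$$

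The principal $j\times j$ minors of $DJ$ sum to $\alpha^{j(j-1)/2}(\Delta_j+O(\alpha))$. From the characteristic polynomial, the eigenvalues of $DJ$ are therefore

$$\alpha^{j-1}\big(\Delta_j/\Delta_{j-1}+o(1)\big),\qquad j=1,\dots,k,$$

as $\alpha\downarrow0$. Fix $\alpha$ so small that all the retained zeros are stable for $\dot u=-D\,G^m(u)$.

*Step 3: realizing this field by a network.* For $u,z^{(1)},\dots,z^{(m)}\in\mathbb R^k$, define the affine functions

$$Y_1=u,\qquad Y_{l+1}=R\big(Bz^{(l)}+b-Y_l\big).$$

Consider the system

$$\dot u=-\varepsilon D\,Y_{m+1},\qquad \dot z^{(l)}=\exp(Y_l)-z^{(l)},\quad l=1,\dots,m. \tag{7}$$

The function $Y_l$ depends only on $u$ and the earlier blocks. Hence the Jacobian of the $z$-equations with respect to $z$ is triangular, with every diagonal entry equal to $-1$.

When the $z$-equations are at rest, $Y_{l+1}=G(Y_l)$. After rescaling time by $\varepsilon$, the reduced field is therefore $-D\,G^m(u)$. By Lemma A.1, we can fix $\varepsilon$ so that every retained zero gives a stable fixed point of (7).

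Now put $w=\mathbf1+\delta u$, and replace the equation for $u$ by

$$\dot w=\exp\big(w-\mathbf1-\delta\varepsilon D\,Y_{m+1}\big)-w.$$

All exponents are affine in $(w,z)$, so this is a network with $k(m+1)$ units. In terms of $u$, the new equation is

$$\dot u=\frac{\exp\big(\delta(u-\varepsilon D\,Y_{m+1})\big)-\mathbf1}{\delta}-u,$$

which converges to the first equation of (7) as $\delta\downarrow0$. The stable fixed points persist for small $\delta$.

*Step 4: returning to games.* Add idle units $\dot z=1-z$ until there are $n-2$ units. Applying Lemma A.2(1) and then Lemma A.2(3) gives an $n$-strategy game with a strictly dominant strategy. This proves assertion 1.

Let $A$ be the matrix of that game. The Jacobian of $x\mapsto\sigma(\beta Ax)$ is

$$\beta\big(\operatorname{diag}\sigma-\sigma\sigma^\top\big)A.$$

The dominant strategy has a payoff advantage of at least $1$ throughout $X$. Hence $\sigma$ lies within $O(e^{-\beta})$ of its vertex, and the Jacobian has norm $O(\beta e^{-\beta})$ uniformly on $X$. The map is a contraction of $X$ for small and for large $\beta$, which proves assertion 2.

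Finally, take $k=\lfloor\sqrt n\rfloor$, $m=\lfloor(n-2)/k\rfloor-1$, and $N=q_k\ge(1+\sqrt2)^k/3$. Then $km\ge n-2-2k$ and $m=O(\sqrt n)$, so

$$\frac{N^m}{2^kk!}\ \ge\ \frac{(1+\sqrt2)^{km}}{3^m\,2^k\,k!}\ =\ (1+\sqrt2)^{\,n-O(\sqrt n\log n)}.\qquad∎$$
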